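\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cX}{\mathcal X}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\bR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\osc}{osc}

\title{Generic Chaining at Every Node: Exact Thresholds for High Probability Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether the generic chaining bound on the discretization error of a Gaussian process can be reversed, with high probability, at all deep nodes of a tree at once. Allow $e^{n_h}$ nodes at depth $h$, let $\Delta_i$ denote the diameters of the cells, and fix weights $\kappa_i\to\infty$. We prove that every bounded Gaussian process has a tree whose error at depth $h$ dominates $\sum_{i>h}\kappa_i\Delta_i$ if and only if $\sum_{i\le h}3^{h-i}\kappa_i^2=O(n_h)$. When the error is replaced by the oscillation on the cell, the same criterion holds with $2$ in place of $3$. If the criterion fails, a single continuous process defeats every tree almost surely. In particular the lower bound stated by Contal and Vayatis is false, and becomes attainable at large depths after removing two terms of its series, but not after removing one. The threshold $3$ comes from a dimension-free inequality: on a separated set, the probabilities of being near-optimal have a bounded sum of squares.
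\end{abstract}

\section{Introduction}

Optimistic bandit algorithms handle a continuous search space by replacing it with a hierarchy of finite ones \cite{BMSS,SKKS,SJ}. Each node $s$ stands for a cell $A$, and the algorithm pays for the discretization error $\sup_A f-f(s)$. When $f$ is a stochastic process, Contal and Vayatis \cite{CV} control all these errors together by generic chaining. They also state a converse for Gaussian processes \cite[Section 5.1]{CV}. For a suitable tree with at most $e^{2^h}$ nodes at depth $h$, with probability $1-e^{-u}$, every node $s$ of every depth $h$ should satisfy
\begin{equation}\label{eq:claim}
\sup_{x\in A}f(x)-f(s)\ \ge\ c_u\sup_{x\in A}\sum_{i\ge h}2^{i/2}\Delta_i(x),
\end{equation}
where $\Delta_i(x)$ is the size of the cell of depth $i$ containing $x$. Such a statement would be a majorizing measure theorem for the sample path itself, valid at every location and scale.

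Two lines of work come close to it. The majorizing measure theorem \cite{Tal}, with its later proofs \cite{vH,Zad,PZ} and algorithmic forms \cite{DLP,BDOS}, gives lower bounds in expectation. Concentration turns them into bounds of confidence $1-e^{-u}$ only on cells whose expected supremum exceeds $\sqrt u$ times their diameter, and a union bound over the tree needs $u$ of order $2^h$. The other line studies lower tails on one set: small ball probabilities, from Kuelbs and Li \cite{KL} to the recent characterization by Mourtada \cite{Mou26}, and one-sided tails \cite{LS}. To our knowledge, neither says how to choose the node of a cell, or which bounds can hold on all cells of a tree together.

In this paper we determine how much of Eq.~\ref{eq:claim} is true. We allow any budget $e^{n_h}$ on the number of cells and any weights $\kappa_i\to\infty$. The term $i=h$ must always be dropped. The remaining bound is attainable for all Gaussian processes exactly when
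\[
\sum_{i\le h}3^{h-i}\kappa_i^2=O(n_h).
\]
For the oscillation $\sup_Af-\inf_Af$, the criterion is the same with base $2$. Roughly, the number of cells has to be cubed at each depth in the first case and squared in the second. For the budget of \cite{CV}, the series in Eq.~\ref{eq:claim} can start at $i=h+2$ and cannot start at $i=h+1$.

The main new tool concerns near-optimal points, whose control is raised as a question in \cite[Section 3.3]{CV}. For any Gaussian process on a finite set $T$ that is $\alpha$-separated in the canonical metric, we show that
\[
\sum_{s\in T}\Pr\Big[f(s)\ge\max_Tf-\epsilon\Big]^2\le 17\,e^{L\epsilon^2/\alpha^2},
\]
with $L$ universal. The exponent $2$ cannot be lowered. Our results concern the existence of trees, and we make no claim on the time needed to compute them.

Section~\ref{sec:frame} sets the notation. Section~\ref{sec:node} proves the inequality above and uses it to choose a node. The lower bound is given in Section~\ref{sec:lower}, and the matching counterexamples in Section~\ref{sec:tight}.

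\section{Chaining Trees Framework}\label{sec:frame}

Let $f$ be a centered Gaussian process on a finite or countable set $\cX$. A separable process can be restricted to such a set. Let $d(x,y)=\|f(x)-f(y)\|_{L^2}$, with points at distance zero identified. The \emph{width} of a nonempty $A\subset\cX$ is $w(A)=\E\sup_Af\ge0$, and $f$ is \emph{bounded} if $w(\cX)<\infty$. We write $\osc_Af=\sup_Af-\inf_Af$. The letter $L$ denotes a universal constant that may change between occurrences, while $L_0,L_1,L_2$ are fixed universal constants.

A \emph{tree} is a sequence $(\cA_h)_{h\ge0}$ of finite partitions of $\cX$, each refining the previous one, in which every cell $A$ carries a \emph{node} $s_A\in A$. A set occurring at two depths counts as two cells. The tree may depend on the law of $f$, but not on its realization. It has \emph{budget} $(n_h)$, where $n_h\ge1$, if $|\cA_h|\le e^{n_h}$ for all $h$. We denote by $\Delta_i(x)$ the diameter of the cell of $\cA_i$ containing $x$.

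A tree in the sense of \cite{CV} yields such partitions: group each node of depth $h$ with its descendants, and keep shallower nodes as singletons. This changes the budget $2^h$ and the sizes $\Delta_i$ by a factor at most $2$, which does not affect our criteria.

We consider two errors, indexed by the thresholds they lead to:
\[
Z_3(A)=\sup_Af-f(s_A),\qquad Z_2(A)=\osc_Af.
\]
Throughout, $(\kappa_i)_{i\ge1}$ is a sequence of positive weights tending to infinity. For $A\in\cA_h$ and $a\in\{2,3\}$ we set
\[
\Gamma(A)=\sup_{x\in A}\sum_{i>h}\kappa_i\Delta_i(x),\qquad E_h=\sum_{i=1}^ha^{h-i}\kappa_i^2.
\]

\paragraph{The Upper Bound and Its First Term.}
For a budget $n_h=b^h$ with $b>1$, the chaining argument of \cite[Section 3]{CV} bounds both errors by $C_b\sup_{x\in A}\sum_{i\ge h}b^{i/2}\Delta_i(x)$. This holds with probability $1-e^{-u}$ for all cells with $b^h\ge u$. No converse can contain the term $i=h$. Indeed, if $f(x)=gx$ on an infinite subset of $[0,1]$ with $g$ standard normal, every depth has a cell of positive diameter, and
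\begin{equation}\label{eq:segment}
Z_3(A)\le Z_2(A)=|g|\diam A.
\end{equation}
The same obstruction appears whenever the paths are Lipschitz for $d$. This is why the series in $\Gamma$ starts at $h+1$.

\paragraph{Probabilistic Tools.}
We use two classical facts \cite{BLM}. The first is Sudakov's inequality. If $T$ is $\alpha$-separated, meaning that distinct points are at distance at least $\alpha$, then
\begin{equation}\label{eq:sud}
w(T)\ge\alpha\sqrt{\log|T|}/L_0.
\end{equation}
The second is concentration. If $A$ lies within distance $\rho$ of $s$ and $S=\sup_Af-f(s)$, then $\E e^{\lambda(S-w(A))}\le e^{\lambda^2\rho^2/2}$ for all $\lambda\in\bR$. Hence $\mathrm{Var}\,S\le\rho^2$ and $\Pr[S\le w(A)-t]\le e^{-t^2/(2\rho^2)}$ for $t\ge0$. For $M$ such variables and either sign,
\begin{equation}\label{eq:max}
\E\max_{k\le M}\pm(S_k-\E S_k)\le\rho\sqrt{2\log M}.
\end{equation}

\section{Choosing a Node via Near-Optimal Points}\label{sec:node}

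\subsection{The Probability of a Small Oscillation}

A set on which $f$ has some chance of being flat splits into few sets of small width.

\begin{lemma}[Small Oscillations]\label{lem:flat}
Let $D$ be finite and nonempty, $\epsilon>0$ and $q=\Pr[\osc_Df\le\epsilon]$. Then $D$ can be partitioned into at most $17/q$ sets of width at most $48\epsilon$.
\end{lemma}

We use this lemma as a tool and claim no priority for it. The link between small balls and entropy goes back to \cite{KL}, and Mourtada relates the Wills functional both to coverings and local widths \cite{Mou23} and to small balls \cite{Mou26}. Our thresholds depend on the exact power of $q$, so Appendix~\ref{app:flat} gives a full proof.

\subsection{A Square-Sum Inequality}

The events $\{f(s)=\max f\}$ are almost surely disjoint, so their probabilities sum to one. Near-optimality events can overlap heavily, but a bound survives for the squares.

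\begin{theorem}[Near-Optimal Points]\label{thm:square}
Let $T$ be finite and nonempty, $\epsilon>0$ and $p(s)=\Pr[f(s)\ge\max_Tf-\epsilon]$. Then
\[
\sum_{s\in T}p(s)^2\le17\max\big\{|F|:F\subset T,\ w(F)\le288\epsilon\big\}.
\]
If $T$ is $\alpha$-separated, the right-hand side is at most $17e^{L\epsilon^2/\alpha^2}$.
\end{theorem}

\begin{proof}
Let $f_1,f_2$ be independent copies of $f$, and let $I$ be the set of points of $T$ that are $\epsilon$-optimal for both. Then $\sum_sp(s)^2=\E|I|$. As in Fernique's rotation argument \cite{Fer}, $U=(f_1+f_2)/\sqrt2$ and $V=(f_1-f_2)/\sqrt2$ are again independent copies of $f$. If $s\in I$, then
\[
\forall t\in T,\quad U(t)-U(s)+|V(t)-V(s)|\le\sqrt2\,\epsilon.
\]
Let $D=\{t\in T:U(t)\ge\max_TU-\sqrt2\epsilon\}$. The display shows that $s\in D$, and that $|V(t)-V(s)|\le2\sqrt2\epsilon$ for all $t\in D$. Therefore
\[
|I|\le|D|\,\mathbf 1\{\osc_DV\le6\epsilon\}.
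\]
Condition on $U$, which fixes $D$. The conditional expectation of the right-hand side is $|D|q$, where $q$ is the probability of Lemma~\ref{lem:flat} for the set $D$ at level $6\epsilon$. That lemma gives $F\subset D$ with $w(F)\le288\epsilon$ and $|D|q\le17|F|$. This proves the first claim, and the second follows from Eq.~\ref{eq:sud}.
\end{proof}

By the Cauchy-Schwarz inequality, an $\epsilon$-separated grid $T$ contains on average $O(\sqrt{|T|})$ points that are $\epsilon$-optimal. This halving of the dimension is familiar for smooth functions with a nondegenerate maximum \cite{KSU}. Here it holds for every covariance.

\paragraph{The Regular Polygon.}
For independent standard normal $g,g'$ and $0\le k<B$, let
\begin{equation}\label{eq:polygon}
\phi(k)=B\big(g\cos(2\pi k/B)+g'\sin(2\pi k/B)\big).
\end{equation}
If $B\ge2$, distinct indices are at distance at least $2B\sin(\pi/B)\ge4$. For fixed $k$ we have $\max\phi-\phi(k)\le BR\theta^2/2$, where $R=|(g,g')|$ and $\theta$ is the angle between $(g,g')$ and the $k$-th vertex. This angle is uniform on $[-\pi,\pi]$ and independent of $R$. The event $\{R\le2,\ |\theta|\le B^{-1/2}\}$ gives
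\begin{equation}\label{eq:polyprob}
\Pr[\max\phi-\phi(k)\le1]\ge\frac{1-e^{-2}}{\pi\sqrt B}\ge\frac1{4\sqrt B}.
\end{equation}
Thus Theorem~\ref{thm:square} fails for every exponent smaller than $2$.

\subsection{Discretizing One Cell}

We can now choose a node whose error is rarely smaller than the widths of the pieces of its cell.

\begin{lemma}[Choice of a Node]\label{lem:node}
Let $a\in\{2,3\}$, let $m\ge2$ be real and let $w(A)<\infty$. There exist $s_A\in A$ and $\epsilon_A\ge0$ such that $\Pr[Z_a(A)<\epsilon_A]\le1/m$, and $A$ can be partitioned into at most $L_1m^{a-1}\log m$ sets of width at most $L_1\epsilon_A$.
\end{lemma}

\begin{proof}
Write $Z^s$ for $Z_a(A)$ with node $s$, and let
\[
\epsilon^*=\inf\big\{\epsilon>0:\ \forall s\in A,\ \Pr[Z^s\le\epsilon]\ge1/m\big\}.
\]
This is finite because $\E Z^s\le2w(A)$. If $\epsilon^*=0$, each point of $A$ is a maximizer on $A$ with probability at least $1/m$. Then $|A|\le m$, and we take singletons and $\epsilon_A=0$.

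Otherwise set $\epsilon_A=\epsilon^*/2$, so that a suitable node exists, and $\eta=2\epsilon^*$, so that $\Pr[Z^s\le\eta]\ge1/m$ for all $s\in A$. The latter property passes to subsets of $A$. By Lemma~\ref{lem:flat} if $a=2$, and Theorem~\ref{thm:square} if $a=3$, every finite nonempty $T\subset A$ contains a set $F$ with
\begin{equation}\label{eq:greedy}
w(F)\le288\eta,\qquad|F|\ge|T|/(17m^{a-1}).
\end{equation}
Let $\rho=\eta/\sqrt{\log m}$. If $T$ is $\rho$-separated, Eq.~\ref{eq:sud} applied to $F$ gives $\log|T|\le L\log m$. Fix a maximal $\rho$-separated $T\subset A$. Applying Eq.~\ref{eq:greedy} repeatedly to what remains of $T$, we partition it into at most $1+17m^{a-1}\log|T|$ sets $F$ of width at most $288\eta$.

Partition $A$ into sets $V_s\ni s$ indexed by $T$, with $V_s$ within distance $\rho$ of $s$. Let $S_s=\sup_{V_s}f-f(s)\le Z^s$. Since $\Pr[S_s\le\eta]\ge1/m$, concentration gives $\E S_s\le\eta+\rho\sqrt{2\log m}$. By Eq.~\ref{eq:max}, $\E\max_{s\in T}S_s\le L\eta$. The sets $\bigcup_{s\in F}V_s$ therefore have width at most $w(F)+L\eta\le L\epsilon_A$, and they form the required partition.
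\end{proof}

\section{Lower Bounds at Every Node}\label{sec:lower}

Suppose that depth $h$ has $N$ cells. A union bound requires Lemma~\ref{lem:node} with $m$ slightly larger than $N$, which produces about $N^a$ pieces. Passing from widths to diameters with weight $\kappa_{h+1}$ costs a further factor $e^{O(\kappa_{h+1}^2)}$. The logarithm of the number of cells thus follows the recursion $E_{h+1}=aE_h+\kappa_{h+1}^2$.

\begin{theorem}[Chaining Lower Bound at Every Node]\label{thm:lower}
Let $a\in\{2,3\}$ and assume $\sup_hE_h/n_h<\infty$. There exist $c,C>0$, depending only on $(\kappa_h)$ and $(n_h)$, such that every bounded Gaussian process has a tree of budget $(n_h)$ with the following property. For all $u\ge2$, with probability at least $1-e^{-u}$,
\[
\forall h\ge C\log u,\ \forall A\in\cA_h,\quad Z_a(A)\ge c\,\Gamma(A).
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Neither the tree nor $c$ depends on $u$.

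For $a=3$ the first depths have to be excluded. Take $\lfloor e^{n_{h+1}}\rfloor+1$ independent standard normal variables. Some cell of depth $h+1$ has two points, so its parent $A$ has $\Gamma(A)>0$. Yet $Z_3(A)=0$ with probability at least $1/|\cX|$. A bound of confidence $1-e^{-u}$ at depth $h$ therefore requires $u\le n_{h+1}+1$. For geometric budgets, the order $\log u$ in the theorem is optimal.

\section{Tightness Results}\label{sec:tight}

\subsection{A Process That Defeats Every Tree}

The condition of Theorem~\ref{thm:lower} is necessary, even if the constant and the starting depth may depend on the process and on its realization.

\begin{theorem}[Necessity of the Criterion]\label{thm:counter}
Let $a\in\{2,3\}$ and assume $\sup_hE_h/n_h=\infty$. There is a bounded Gaussian process with continuous paths on a countable compact space such that, for every tree of budget $(n_h)$, the following holds almost surely. For every $c>0$ there are cells $A$ of arbitrarily large depth with
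\[
Z_a(A)<c\,\Gamma(A).
\]
For $a=2$ the exceptional null set does not depend on the tree, so the tree may even be chosen after seeing $f$.
\end{theorem}

The proof is in Appendix~\ref{app:counter}, where Lemma~\ref{lem:finite} also rules out uniform constants on finite spaces. The process is built from nested blocks at widely separated scales. Suppose that the tree has separated $N$ blocks.
\begin{itemize}
\item For $a=2$, each block contains a segment of $N$ points, and the directions of the segments sweep a half circle. One of them has slope $O(1/N)$, and the tree must separate all its points.
\item For $a=3$, each block contains an independent polygon with nearly $N^2$ vertices. By Eq.~\ref{eq:polyprob}, some node is almost optimal in its polygon. The tree does not know which one, so it must separate the vertices of nearly all polygons.
\end{itemize}
A white noise term multiplies the number of blocks by a further $e^{\Omega(\kappa_h^2)}$ at depth $h$.

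\subsection{Results for Geometric Budgets}

\begin{corollary}[Number of Terms to Remove]\label{cor:lag}
Let $a\in\{2,3\}$, $b>1$ and $n_h=b^h$, and let $\ell\ge0$ be an integer. For $A\in\cA_h$, replace $\Gamma(A)$ by
\[
\sup_{x\in A}\sum_{i\ge h+\ell}b^{i/2}\Delta_i(x).
\]
The conclusion of Theorem~\ref{thm:lower} holds if $b^\ell>a$, and that of Theorem~\ref{thm:counter} holds if $b^\ell\le a$.
\end{corollary}

\begin{proof}
For $\ell=0$, use Eq.~\ref{eq:segment} on $\{0,1,1/2,1/3,\dots\}$. For $\ell\ge1$, consider the budget $n'_j=b^{\ell j}$ and the weights $\kappa'_j=b^{\ell j/2}$. They satisfy the criterion if and only if $b^\ell>a$.

In that case let $(\cA'_j)$ be the tree of Theorem~\ref{thm:lower}, and put $\cA_h=\cA'_{\lfloor h/\ell\rfloor}$ with the same nodes. This tree has budget $(b^h)$, and
\[
\sum_{i\ge h+\ell}b^{i/2}\Delta_i(x)\le\ell b^{\ell/2}\sum_{j>\lfloor h/\ell\rfloor}\kappa'_j\Delta'_j(x).
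\]
In the other case, apply Theorem~\ref{thm:counter} to $(\cA_{\ell j})_{j\ge0}$.
\end{proof}

Since $2<3<4$, exactly two terms must be removed from Eq.~\ref{eq:claim}. If only one is removed, lowering the weights does not help: with $a=3$ and $n_h=2^h$, Theorem~\ref{thm:counter} excludes every sequence $\kappa_h\to\infty$. For the oscillation, the usual budget $2^h$ is exactly critical. The next corollary gives the loss at both critical budgets.

\begin{corollary}[Critical Budgets]
Let $a\in\{2,3\}$, $n_h=a^h$ and $\kappa_h=\varepsilon_ha^{h/2}\to\infty$. The conclusion of Theorem~\ref{thm:lower} holds if $\sum_h\varepsilon_h^2<\infty$, and that of Theorem~\ref{thm:counter} holds otherwise.
\end{corollary}

\begin{proof}
Here $E_h/n_h=\sum_{i\le h}\varepsilon_i^2$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:flat} (Small Oscillations)}\label{app:flat}

We use K. Ball's functional Santal\'o inequality, see \cite{AKM}. If $\varphi$ is even and convex on $\bR^n$, with $0<\int e^{-\varphi}<\infty$ and Legendre transform $\varphi^*$, then
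\[
\int e^{-\varphi}\int e^{-\varphi^*}\le(2\pi)^n.
\]
The quantity $W$ below is a Wills functional. Its study through the Legendre transform appears in \cite{AHY}, and its comparison with packings and local widths in \cite{Mou23}. The control of the projection is the usual least squares argument, as in \cite{Cha}.

\begin{proof}
Only increments matter, so we may assume $0\in D\subset\bR^n$ and $f(x)=\langle g,x\rangle$ with $g$ standard normal. Let $K=\mathrm{conv}(D-D)$. Then $K$ is symmetric, $D\subset K$ and $\osc_Df=\sup_Kf$. If $w(K)\le8\epsilon$, one set suffices.

Otherwise let $K_r=\{x\in K:|x|\le r\}$. Since $K_{\lambda r}\subset\lambda K_r$ for $\lambda\ge1$, the nondecreasing function $r\mapsto w(K_r)$ is continuous. It tends to $0$ at $0$ and equals $w(K)$ for large $r$. Choose $r$ with $v:=w(K_r)=8\epsilon$, and put
\[
\beta=v/r^2,\qquad P=2\beta K,\qquad\varphi=\tfrac12\mathrm{dist}(\cdot,P)^2,\qquad W=(2\pi)^{-n/2}\int e^{-\varphi}.
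\]
We have $\varphi^*(y)=|y|^2/2+\sup_{z\in P}\langle y,z\rangle$. The Santal\'o inequality reads $W\,\E e^{-2\beta\osc_Df}\le1$, whence
\begin{equation}\label{eq:wills}
W\le e^{2\beta\epsilon}/q=e^{\beta v/4}/q.
\end{equation}

Let $T\subset D$ be maximal with mutual distances larger than $6r$, and let $\Pi$ be the Euclidean projection on $P$. The sets $\Omega_x=\{y:|\Pi(y)-\beta x|\le3\beta r\}$, $x\in T$, are disjoint. Let $Y=\sup_{K_r}f\ge0$, which has mean $v$ and variance at most $r^2$. By the inequalities of Markov and Cantelli, the event $G=\{v-r\le Y\le3v\}$ has probability at least $1-\frac13-\frac12=\frac16$.

Fix $x\in T$ and let $z=\Pi(\beta x+g)-\beta x\in3\beta K$. Since $\beta x\in P$, the projection inequality gives $\langle g,z\rangle\ge|z|^2$. If $|z|>3\beta r$, then $rz/|z|\in K_r$ and $Y\ge r|z|>3v$. Thus $\beta x+g\in\Omega_x$ on $G$. Moreover $\beta x+\beta K_r\subset P$, so on $G$,
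\[
\tfrac12|g|^2-\varphi(\beta x+g)\ge\beta Y-\tfrac12\beta^2r^2\ge\tfrac12\beta v-\sqrt{\beta v}\ge\tfrac14\beta v-1.
\]
It follows that
\[
(2\pi)^{-n/2}\int_{\Omega_x}e^{-\varphi}=\E\Big[\mathbf 1\{\beta x+g\in\Omega_x\}\,e^{|g|^2/2-\varphi(\beta x+g)}\Big]\ge\frac{e^{\beta v/4}}{6e}.
\]
Summing over $x$ and using Eq.~\ref{eq:wills} gives $|T|\le6e/q\le17/q$. Assign each point of $D$ to a nearest point of $T$. The piece of $x$ lies in $x+K_{6r}$, so its width is at most $6v=48\epsilon$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower} (Chaining Lower Bound at Every Node)}\label{app:lower}

\subsection{From Widths to Diameters}

The next lemma is a form of Talagrand's partitioning step \cite{Tal}. Its formulation, and the way we sum it afterwards, follow van Handel's contraction principle \cite{vH}.

\begin{lemma}[Splitting a Set]\label{lem:split}
Let $w(F)<\infty$, let $M\ge2$ be an integer and $\sigma=\sqrt{\log M}$. Then $F$ can be partitioned into at most $M^2$ pieces such that, for every piece $A$ and every nonempty $D\subset A$,
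\[
\sigma\diam A\le L_2\big(w(F)-w(D)+\sigma\diam D+2^{-M}w(F)\big).
\]
\end{lemma}

\begin{proof}
We may assume $w(F)>0$, since otherwise $F$ is a singleton. For $x\in F$ let
\[
\chi(x)=2^{-M}w(F)+\inf_{D:\,x\in D\subset F}\big\{w(F)-w(D)+\sigma\diam D\big\}.
\]
Taking $D=\{x\}$ shows that $2^{-M}w(F)\le\chi(x)<2w(F)$. So $F$ is the union of $M+1$ disjoint classes $\{R\le\chi<2R\}$ with $R>0$.

Suppose that such a class contains $\alpha$-separated points $x_1,\dots,x_M$. Choose subsets $D_k\ni x_k$ of $F$ with $w(D_k)\ge w(F)-2R$ and $\diam D_k\le2R/\sigma$. With $S_k=\sup_{D_k}f-f(x_k)$, we have $\sup_Ff\ge\max_kf(x_k)+\min_kS_k$. By Eq.~\ref{eq:sud} and Eq.~\ref{eq:max},
\[
w(F)\ge\alpha\sigma/L_0+w(F)-2R-2\sqrt2R,
\]
so $\alpha\le5L_0R/\sigma$. A maximal $(6L_0R/\sigma)$-separated subset of the class thus has at most $M-1$ points. It splits the class into at most $M-1$ pieces of diameter at most $12L_0R/\sigma$. There are at most $(M+1)(M-1)$ pieces in all. The inequality follows from $R\le\chi(x)$ for any $x\in D$.
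\end{proof}

\subsection{Construction and Analysis of the Tree}

\paragraph{Parameters.}
Let $k_h=\sum_{i=1}^h(3/2)^{h-i}\kappa_i^2$. Then $k_h\ge\kappa_h^2$ and $k_{h+1}\ge\frac32k_h$. Summing a geometric series of ratio $3/(2a)\le3/4$ gives $\sum_{i=1}^ha^{h-i}k_i\le4E_h$.

Choose $\delta>0$ with $20\delta E_h\le n_h$ for all $h$, and set $\nu_h=\delta k_{h+1}$. Since $\nu_h$ grows at least geometrically, there is $h_0$ such that
\begin{equation}\label{eq:h0}
\forall h\ge h_0,\quad\nu_h\ge2\quad\text{and}\quad24L_13^h\nu_h\le e^{\nu_h}.
\end{equation}
Let $\lambda_{h_0}=0$, and for $h\ge h_0$ let
\[
\lambda_{h+1}=a\lambda_h+5\nu_h,\qquad m_h=e^{\lambda_h+\nu_h},\qquad M_h=\lceil e^{\nu_h}\rceil.
\]
Solving the recursion gives $\lambda_h\le20\delta E_h\le n_h$ and $\log m_h\le6\cdot3^h\nu_h$.

\paragraph{The Tree.}
Set $\cA_h=\{\cX\}$ for $h\le h_0$, with arbitrary nodes for $h<h_0$. For $h\ge h_0$ and $A\in\cA_h$, apply Lemma~\ref{lem:node} with $m=m_h$. This gives the node $s_A$, a number $\epsilon_A$, and a partition of $A$ into sets $F$ with $w(F)\le L_1\epsilon_A$. Split each $F$ by Lemma~\ref{lem:split} with $M=M_h$. The resulting pieces are the children of $A$.

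By Eq.~\ref{eq:h0}, their number is at most
\[
L_1m_h^{a-1}(\log m_h)M_h^2\le24L_13^h\nu_h\,e^{(a-1)\lambda_h+4\nu_h}\le e^{(a-1)\lambda_h+5\nu_h}.
\]
By induction $|\cA_h|\le e^{\lambda_h}$, so the budget is respected.

\paragraph{The Chaining Series.}
Fix $x\in\cX$. For $i\ge h_0$, let $A_i\supset F_i\supset A_{i+1}$ be the cells and intermediate sets containing $x$. Put $\sigma_i=\sqrt{\log M_i}$ and $z_i=\sigma_i\Delta_{i+1}(x)$. Since $\nu_i\le\sigma_i^2\le2\nu_i$, we have $\sigma_i/\sigma_{i+j}\le\sqrt2(2/3)^{j/2}$. Fix a universal integer $j\ge1$ for which this is at most $1/(2L_2)$.

Apply Lemma~\ref{lem:split} to the piece $A_{i+1}$ of $F_i$, with $D=F_{i+j+1}\subset A_{i+j+1}$. It gives
\[
z_i\le y_i+\tfrac12z_{i+j},\qquad y_i=L_2\big(w(F_i)-w(F_{i+j+1})+2^{-M_i}w(F_i)\big)\ge0.
\]
The choice $D=\{x\}$ shows that $z_i\le2L_2w(\cX)$. We may therefore iterate to obtain $z_i\le\sum_{p\ge0}2^{-p}y_{i+pj}$. The widths $w(F_i)$ are nonnegative and nonincreasing, and $\sum_i2^{-M_i}\le1$ because the $M_i$ are strictly increasing. Telescoping gives, for $h\ge h_0$,
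\[
\sqrt\delta\sum_{i>h}\kappa_i\Delta_i(x)\le\sum_{i\ge h}z_i\le2\sum_{i\ge h}y_i\le2L_2(j+2)w(F_h)\le L\epsilon_{A_h}.
\]
Hence $\epsilon_A\ge c\,\Gamma(A)$ for every cell of depth at least $h_0$, with $c=\sqrt\delta/L$.

\paragraph{The Union Bound.}
For $h\ge h_0$, some $A\in\cA_h$ has $Z_a(A)<\epsilon_A$ with probability at most $e^{\lambda_h}/m_h=e^{-\nu_h}$. Since $\nu_{h+1}\ge\nu_h+1$, the sum over $h\ge h_1$ is at most $2e^{-\nu_{h_1}}$ for any $h_1\ge h_0$. By the geometric growth of $\nu_h$, there is $C$ such that $h\ge C\log u$ and $u\ge2$ imply $h\ge h_0$ and $\nu_h\ge u+1$. This proves the theorem.\qed

\section{Proof of Theorem~\ref{thm:counter} (Necessity of the Criterion)}\label{app:counter}

We first defeat one constant on a finite space, and then assemble these examples.

\begin{lemma}[Finite Counterexamples]\label{lem:finite}
Assume $\sup_hE_h/n_h=\infty$ and let $c\in(0,1)$. For every sufficiently large $h_0$, there exist $H>h_0$ and a Gaussian process on a finite set with the following property. For any nested partitions $(\cA_t)_{h_0\le t\le H}$ with nodes and with $|\cA_H|\le e^{n_H}$, the event
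\[
\cE=\big\{Z_a(A)\ge c\kappa_t\diam A'\text{ for all }h_0<t\le H,\ A\in\cA_{t-1},\ A'\in\cA_t,\ A'\subset A\big\}
\]
has probability at most $c$. For $a=2$, it is contained in an event of probability at most $c$ that does not depend on the partitions.
\end{lemma}

\subsection{The Common Construction}

Let $(\gamma_m)_{m\ge1},g,g'$ be independent standard normal variables. Choose $\Lambda\ge1$, depending only on $c$, such that with probability at least $1-c/4$,
\begin{equation}\label{eq:good}
\pi|(g,g')|\le\Lambda\quad\text{and}\quad\forall m\ge1,\ |\gamma_m|\le\Lambda\sqrt{1+\log m}.
\end{equation}
Put $\tau=(c/(8\Lambda))^2$ and $\mu_j=2\log(1/c)+(2j+9)\log2$. Take $h_0$ so large that for all $t>h_0$,
\begin{equation}\label{eq:large}
c\kappa_t\ge12\Lambda+8,\qquad\tau\kappa_t^2\ge2+4\sum_{j\ge1}3^{1-j}\mu_j.
\end{equation}

\paragraph{Cardinalities.}
Let $N_{h_0}=1$. For $t>h_0$ let $N_t=N_{t-1}B_tM_t$, where $M_t=\lfloor e^{\tau\kappa_t^2}\rfloor$ and
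\[
B_t=\begin{cases}N_{t-1}&\text{if }a=2,\\ \max\big\{1,\lfloor(cN_{t-1}2^{-(t-h_0)-4})^2\rfloor\big\}&\text{if }a=3.\end{cases}
\]
Since $\max\{1,\lfloor y\rfloor\}\ge y/2$, in both cases $\log N_t\ge a\log N_{t-1}+\tau\kappa_t^2/2-\mu_{t-h_0}\mathbf 1\{a=3\}$. When this recursion is solved, Eq.~\ref{eq:large} shows that half of the contribution of $\kappa_{h_0+1}$ absorbs all the terms $\mu_j$. So for every $H>h_0$,
\[
\log N_H\ge\frac\tau4\sum_{t=h_0+1}^Ha^{H-t}\kappa_t^2.
\]
The last sum equals $E_H-a^{H-h_0}E_{h_0}$ and is at least $a^{H-h_0-1}\kappa_{h_0+1}^2$. It is therefore at least a positive multiple of $E_H$, with a factor independent of $H$. We can thus fix $H$ such that
\begin{equation}\label{eq:H}
\log N_H>2n_H+2.
\end{equation}

\paragraph{The Process.}
A point is a sequence $x=(k_t,m_t)_{h_0<t\le H}$ of integers with $0\le k_t<B_t$ and $1\le m_t\le M_t$. A \emph{$t$-block} is the set of points with given coordinates up to index $t$. There are $N_t$ of them, and the whole space is the only $h_0$-block.

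To each $(t-1)$-block $Q$ we will attach centered variables $\phi_Q(k)$, $0\le k<B_t$. They will be jointly Gaussian, independent of $(\gamma_m)$, and such that $\|\phi_Q(k)-\phi_Q(k')\|_{L^2}\ge1$ for $k\ne k'$. Define
\[
f=\sum_{t=h_0+1}^Hr^tf_t,\qquad f_t(x)=\phi_Q(k_t)+\gamma_{m_t}\quad\text{for }x\in Q.
\]
Choose $r\in(0,1)$ so small that the remainders $\rho_t=\sum_{i>t}r^i\max_x|f_i(x)|$ satisfy $\|\rho_t\|_{L^2}\le cr^t/(8H)$ for all $t$. Two points that first differ at index $i$ are then at distance at least $r^i-2\|\rho_i\|_{L^2}\ge\frac34r^i$. Hence distinct $t$-blocks are at distance at least $\frac34r^t$.

Let $G$ be the event that Eq.~\ref{eq:good} holds and $\rho_t\le r^t$ for all $h_0<t\le H$. By Markov's inequality, $\Pr[G^c]\le c/2$.

\paragraph{Forced Separation.}
For $A\in\cA_{t-1}$ contained in a $(t-1)$-block $Q$, let
\[
Y(A)=\begin{cases}\max\phi_Q-\min\phi_Q&\text{if }a=2,\\ \max\phi_Q-\phi_Q(k_t(s_A))&\text{if }a=3.\end{cases}
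\]
The functions $f_i$ with $i<t$ are constant on $Q$. If $G$ holds and $Y(A)\le\Lambda$, then by Eq.~\ref{eq:large},
\[
Z_a(A)\le r^t\big(\Lambda+2\Lambda(1+\sqrt\tau\kappa_t)+2\big)\le c\kappa_tr^t/2.
\]
On $\cE$, the children of $A$ then have diameter at most $r^t/2$. We have shown:
\begin{equation}\label{eq:force}
\text{on }\cE\cap G,\text{ if }Y(A)\le\Lambda\text{ then each child of }A\text{ lies in a single }t\text{-block.}
\end{equation}
Call a $t$-block \emph{isolated} if it is a union of cells of $\cA_t$. The $h_0$-block is isolated.

\subsection{Proof of Lemma~\ref{lem:finite} for the Oscillation}

Let $a=2$. List the $t$-blocks in lexicographic order, and assign to them the consecutive half-open intervals of length $1/N_t$ in $[0,1)$. Nested blocks receive nested intervals. Let $\xi_Q$ be the left endpoint of the interval of $Q$, and set
\[
\psi(\xi)=g\cos\pi\xi+g'\sin\pi\xi,\qquad\phi_Q(k)=k\,\psi(\xi_Q).
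\]
The function $\psi$ has a zero $\xi^*\in[0,1)$, and it is $\Lambda$-Lipschitz on $G$. Let $Q_t^*$ be the $t$-block whose interval contains $\xi^*$. On $G$, every $A\in\cA_{t-1}$ contained in $Q_{t-1}^*$ satisfies $Y(A)\le B_t\Lambda/N_{t-1}=\Lambda$.

Suppose that $\cE\cap G$ occurs. By Eq.~\ref{eq:force}, if $Q_{t-1}^*$ is isolated then so are all the $t$-blocks inside it, including $Q_t^*$. By induction, all the $H$-blocks inside $Q_{H-1}^*$ are isolated. Since $N_H=B_H^2M_H$, Eq.~\ref{eq:H} gives
\[
|\cA_H|\ge B_HM_H\ge\sqrt{N_H}>e^{n_H},
\]
a contradiction. Thus $\cE\subset G^c$ for every choice of partitions.\qed

\subsection{Proof of Lemma~\ref{lem:finite} for the Discretization Error}

Let $a=3$. For the $(t-1)$-blocks $Q$, let $\phi_Q$ be copies of the polygon of Eq.~\ref{eq:polygon} with $B=B_t$, all independent. Call a $(t-1)$-block \emph{unfinished} if it is isolated and contains a cell of $\cA_t$ that meets two $t$-blocks. This notion is deterministic.

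If a $(t-1)$-block is isolated and not unfinished, all its $t$-blocks are isolated. So from $t-1$ to $t$, the proportion of isolated blocks drops by at most the proportion of unfinished ones. It starts at $1$, and by Eq.~\ref{eq:H} it ends at no more than $|\cA_H|/N_H<1/2$. Hence for some $t=h_0+j$ with $j\ge1$, at least $2^{-j-1}N_{t-1}$ of the $(t-1)$-blocks are unfinished.

In each of these blocks $Q$, choose $A_Q\in\cA_{t-1}$ having a child that meets two $t$-blocks. By Eq.~\ref{eq:force}, on $\cE\cap G$ all the variables $Y(A_Q)$ exceed $\Lambda\ge1$. If $B_t=1$ they vanish, so $\cE\cap G$ is empty. Otherwise $\sqrt{B_t}\le cN_{t-1}2^{-j-4}$. The $Y(A_Q)$ are independent, and Eq.~\ref{eq:polyprob} gives
\[
\Pr[\cE\cap G]\le\exp\Big(-\frac{2^{-j-1}N_{t-1}}{4\sqrt{B_t}}\Big)\le e^{-2/c}\le c/2.
\]
In both cases $\Pr[\cE]\le c$.\qed

\subsection{Assembling the Examples}

For $j\ge1$, apply Lemma~\ref{lem:finite} with $c=2^{-j}$ and a starting depth $h_j\ge j$ such that $\kappa_{h_j}\ge4^j$. This gives processes $f^{(j)}$ on disjoint finite sets $\cX_j$, which we take independent. The event of the lemma is unchanged by scaling the process or adding one variable to all its values. We may thus assume $\E\max|f^{(j)}|\le1$. With further independent standard normal variables $\zeta_j$, let
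\[
\cX=\{o\}\cup\bigcup_{j\ge1}\cX_j,\qquad f(o)=0,\qquad f=2^{-j}\big(\zeta_j+f^{(j)}\big)\text{ on }\cX_j.
\]
The set $\cX_j$ is at distance at least $2^{-j}$ from its complement, and it tends to $o$ as $j\to\infty$. So $\cX$ is compact. Since $\sum_j\E\max_{\cX_j}|f|<\infty$, the process is bounded and almost surely continuous.

Fix a tree of budget $(n_h)$. If $\cX_j$ is a union of cells of $\cA_{h_j}$, let $\cE_j$ be the event of Lemma~\ref{lem:finite} for the cells inside $\cX_j$. Otherwise let $\cE_j$ be empty. Then $\Pr[\cE_j]\le2^{-j}$, so almost surely only finitely many $\cE_j$ occur. For $a=2$, this holds outside one null set for all trees.

Now take a bounded path for which there exist $c'>0$ and $h'$ such that $Z_a(A)\ge c'\Gamma(A)$ at all depths $h\ge h'$. The inequality at depth $h'$ gives $\kappa_i\Delta_i(x)\le2\sup|f|/c'$ for all $x$ and all $i>h'$. For large $j$, the cells of $\cA_{h_j}$ then have diameter less than $2^{-j}$, so $\cX_j$ is a union of such cells. As soon as also $2^{-j}\le c'$ and $h_j\ge h'$, the event $\cE_j$ occurs. All but finitely many $\cE_j$ thus occur, and the path belongs to the null set. This proves Theorem~\ref{thm:counter}.\qed

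\end{document}
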